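# The Instability Budget of Super-Convergence: Why the Learning Rate Must Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Hessian is bimodal, gradient descent with an occasional unstable step needs only logarithmically many iterations in the condition number $\kappa$ [Oymak, 2021]. That schedule jumps by a factor of order $\kappa$, whereas schedules in common use change gradually. We show that jumps are necessary. We construct a single function, satisfying all of Oymak's assumptions, on which every sequence of learning rates with bounded growth factor needs $\kappa^{1-o(1)}$ iterations, even if the rates are chosen with full knowledge of the function. The obstruction is the cross-smoothness $\varepsilon$ between the two clusters, which gives each run of unstable steps a budget of about $(L/\varepsilon)^2$. A matching schedule determines the complexity up to logarithmic factors, for every growth factor of at least two and every $0<\varepsilon\le\mu$. At the largest cross-smoothness that Oymak allows, the growth factor needed for super-convergence is $\kappa^{1/5}$. We also give lower bounds for gradual decay and for one-cycle schedules.

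**Index Terms:** Gradient methods, learning rate schedules, lower bounds, warm-up.

## I. Introduction

Suppose we minimize $f:\mathbb R^p\to\mathbb R$, with minimizer $\theta_\star$, through the iterations
$$\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t),\qquad \eta_t\ge0 .$$
We say that $\theta_t$ has *accuracy* $\delta$ if $\|\theta_t-\theta_\star\|\le\delta\|\theta_0-\theta_\star\|$. We work with the function class of Oymak [1].

**Definition 1 (Bimodal Hessian).** The class $\mathcal F_\varepsilon$ consists of the $C^2$ functions with $\mu I\preceq\nabla^2f\preceq LI$ for which there is a fixed splitting $\mathbb R^p=\mathcal V\oplus\mathcal V^\perp$ whose Hessian blocks obey, at every point,
$$(L/\kappa_+)I\preceq H_{++}\preceq LI,\qquad \mu I\preceq H_{--}\preceq\kappa_-\mu I,\qquad\|H_{+-}\|\le\varepsilon .$$

Throughout, the local condition numbers $\kappa_+\ge2$ and $\kappa_-\ge5$ are fixed, $0<\varepsilon\le\mu$, and $\kappa=L/\mu\ge1000$ is sufficiently large in terms of $\kappa_\pm$. Constants $c,C>0$ depend at most on $\kappa_\pm$. We write $h_t=L\eta_t$ for the normalized rate.

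The schedule of [1] alternates $O(\log\kappa)$ steps of size $1/L$ with one step of size $1/(\kappa_-\mu)$. It reaches accuracy $\delta$ in $O(\log\kappa\log\delta^{-1})$ iterations whenever $\varepsilon\le c\mu/\log\kappa$. This result was offered as an explanation of the super-convergence observed by Smith and Topin [2]. However, their schedule rises and falls gradually, in a single cycle. Warm restarts [3] decay gradually, and many adaptive rules limit the growth of the rate. It is natural to ask whether the result of [1] extends to such schedules.

For quadratics, gradual change costs only logarithmic factors, and the steps can be reordered freely. We show that a tiny nonlinear coupling changes this, and we find how much speed-up survives.

Earlier work does not address this question. Goujaud et al. [4] optimize cyclical momentum methods for quadratics with a spectral gap. Kelner et al. [5] treat several non-interacting clusters, which is the case $\varepsilon=0$. They prove that any reordering of their steps works in exact arithmetic. They also give the best lower bound we know for this class, which is logarithmic in $\kappa$ for fixed $\kappa_\pm$.

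Closest to our mechanism, both [5] and Agarwal et al. [6] observe that consecutive large steps amplify rounding errors or noise, and they order their steps to limit this. In our example the gradients are exact, and the objective itself supplies the perturbation.

Without a spectral gap, the silver schedule [7] needs order $\kappa^{0.786\ldots}$ iterations. Following Ma and Chen [8] and Liu and Ye [9], Jeong and Hong [10] proved this optimal among predetermined schedules, using a hard function that depends on the schedule. For adaptively chosen rates, the best strongly convex lower bound we know is the classical $\Omega(\sqrt\kappa)$ [11]. From [8]–[11] we borrow the idea of making the trajectory activate fresh coordinates.

**Definition 2 (Ramped rates).** Let $\rho\ge2$. A sequence of rates is *$\rho$-ramped* if $h_0\le\rho$ and $h_{t+1}\le\rho\max(h_t,1)$ for all $t\ge0$.

Such a sequence may be aperiodic, may become arbitrarily large, and may drop arbitrarily fast.

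**Theorem 1 (Ramped rates).** *Let $\rho\ge2$ and set*
$$S=\min_{k\in\{1,2,\dots\}}\ \rho^{(k+1)/2}\,(L/\varepsilon)^{2/k}. \tag{1}$$

*(a) There are a $C^\infty$ function $f\in\mathcal F_\varepsilon$, in dimension $O(\kappa^3\log\kappa)$, and a point $\theta_0$ such that every $\rho$-ramped sequence needs more than*
$$\frac{c\,\kappa}{S\log^2\kappa}$$
*iterations to reach accuracy $1/17$.*

*(b) There is a periodic $\rho$-ramped schedule that reaches accuracy $\delta\in(0,1)$, for every $f\in\mathcal F_\varepsilon$ and every $\theta_0$, within*
$$C\,(1+\kappa/S)\,\log^2\kappa\,(\log^2\kappa+\log\delta^{-1})$$
*iterations.*

**Interpretation.** Up to powers of $\log\kappa$, the complexity at accuracy $1/17$ is
$$\boxed{1+\kappa/S.}$$
Optimizing over $k$ in (1) gives
$$\sqrt\rho\ \le\ S\,\exp\!\big(-2\sqrt{\log\rho\,\log(L/\varepsilon)}\big)\ \le\ \rho. \tag{2}$$
This has three consequences.

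1. *Bounded growth loses almost all of the speed-up.* Take $\varepsilon=c\mu/\log\kappa$ and fix $\rho$. On the function in (a), the schedule of [1] needs $O(\log\kappa)$ iterations, while every ramped sequence needs $\kappa e^{-O(\sqrt{\log\kappa})}$.
2. *The critical jump is $\kappa^{1/5}$.* Keep this $\varepsilon$ and let $\rho=\kappa^\nu$. Up to logarithms, $S=\kappa^{\min_k[\nu(k+1)/2+2/k]}$. At $\nu=1/5$ the exponent is $1$, because $(k-4)(k-5)\ge0$ for integers $k$. Thus polylogarithmically many iterations suffice for $\nu\ge1/5$. For $\nu<1/5$, the choice $k=5$ shows that $\tilde\Omega(\kappa^{3/5-3\nu})$ are needed.
3. *Polynomially small coupling is already too large.* For fixed $\rho$, polylogarithmic complexity requires $\varepsilon/L\le\exp\big(-(1-o(1))\log^2\kappa/(4\log\rho)\big)$, and the constant $4$ is sharp.

**Adaptive rules.** The function in (a) is fixed before the rates are chosen, so it does not matter how they are computed. Starting from a rate at most $1/L$, the bound covers backtracking with a doubled trial step, the bold driver rule [12], and exponentially increasing rates with restarts [13]. In particular, no rule with bounded growth improves the exponent of $\kappa$ on general smooth strongly convex functions. Quadratics cannot show this, since the Chebyshev steps [14] in increasing order are $9$-ramped and need only $O(\sqrt\kappa)$ iterations.

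## II. Extension to General Schedules

Theorem 1 follows from two results that do not assume bounded growth. Call step $t$ *long* if $h_t\ge32$ and *short* otherwise. A *burst* is a maximal run of consecutive long steps.

**Definition 3 (Effective rates).** The *accumulated instability* starts at $A_0=1$. It obeys $A_{t+1}=A_th_t/32$ if step $t$ is long, and $A_{t+1}=1$ otherwise. The *budget* is
$$B=Q\,(L/\varepsilon)^2,\qquad Q=(2C_0\log\kappa)^2,$$
where $C_0\ge1$ is the absolute constant in (7) below. The *effective rate* is
$$e_t=\begin{cases}\eta_t\,(1-A_t/B)&\text{if step $t$ is long,}\\ \eta_t&\text{otherwise.}\end{cases}$$

**Theorem 2 (A universal hard function).** *Fix an integer $n\ge1$ and $U\ge2$. There are a $C^\infty$ function $f\in\mathcal F_\varepsilon$, in dimension $O(\kappa\log(\kappa U^n))$, and a point $\theta_0$ with the following property. If $0\le h_t\le U$ for all $t<n$ and*
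$$\sum_{t=r}^{s}e_t\le\frac1{32\mu}\qquad\text{for all }0\le r\le s<n, \tag{3}$$
*then no convex combination of $\theta_0,\dots,\theta_n$ has accuracy $1/17$. Moreover, $\nabla^2f$ is everywhere within $\varepsilon$, in operator norm, of a constant matrix whose only eigenvalues are $2\mu$, $4\mu$ and $3L/4$.*

**Theorem 3 (Cycles within the budget).** *Consider a periodic schedule whose cycle consists of $k$ steps $h_0,\dots,h_{k-1}\ge2$ followed by $T$ steps with $h_t=1$. Let $P=\prod_{t<k}h_t$, let $\Lambda$ be the sum of $\eta_t$ over a cycle, and set $c_\star=1/(400\kappa_+^3\kappa_-^2)$. Suppose*
$$T\ge2\kappa_+\log(12P),\qquad\mu\Lambda\le c_\star,\qquad P\le c_\star(L/\varepsilon)^2L\Lambda. \tag{4}$$
*Then, for every $f\in\mathcal F_\varepsilon$ and every $\theta_0$, the iterate after $j$ cycles has accuracy $(\kappa L/\varepsilon)(1-\mu\Lambda/2)^j$.*

**Interpretation.** On a quadratic, progress over the lower spectrum is governed by $\sum\eta_t$. Theorem 2 replaces this sum by $\sum e_t$: once a burst exceeds its budget, its remaining steps count negatively. Theorem 3 says that a burst makes its full progress if the product of its normalized rates is at most about $(L/\varepsilon)^2$ times their sum.

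The square comes from a round trip. Motion over the lower spectrum excites the upper spectrum with a factor $\varepsilon/L$. The burst amplifies the excitation, which then returns with a second factor $\varepsilon/L$.

The budget also restricts schedules that may jump upward. Say that a sequence *decays $\rho$-gradually* if $h_t\le\rho\max(h_{t+1},1)$ for all $t$.

**Corollary 1 (One cycle and gradual decay).** *Let $\varepsilon\ge\mu/\kappa$, $\kappa_-\ge1000$ and $\rho\ge2$. Consider rates $\eta_t\le1/(\kappa_-\mu)$, that is, no larger than the large rate of [1]. Each of the following holds for a single $f\in\mathcal F_\varepsilon$ and a single $\theta_0$, at accuracy $1/17$.*

*(a) Every sequence with at most $\kappa_-/1000$ bursts needs more than $\kappa/8192$ iterations.*

*(b) Every sequence that decays $\rho$-gradually needs more than $c\kappa/(S\log^3\kappa)$ iterations.*

A schedule that first rises and then falls has at most one burst. By (a), its worst-case gain over standard gradient descent is at most a constant factor, whatever its shape and however long its final annealing. For $\varepsilon=0$, in contrast, one can group all the large steps of [1] into one burst without loss. Part (b) is tight up to logarithms, by reversing the ramp used to prove Theorem 1(b).

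## III. Proofs

After rescaling $f$ and the rates, we may assume $\mu=1$. Then $L=\kappa$ and $\varepsilon\le1$.

### A. Proof of Theorem 1

We use Theorems 2 and 3, which are proved independently below. For $x>0$ define
$$W(x)=\prod_{i\ge1}\max(1,x/\rho^i)=\max_{k\ge0}\,x^k\rho^{-k(k+1)/2}.$$
Choosing $k$ to be the minimizer in (1) shows that, for any $K\ge1$,
$$x\ge KS\quad\Longrightarrow\quad W(x)\ge K(L/\varepsilon)^2. \tag{5}$$

**Part (a).** Read backward, the ramp condition says that $h_t/\rho^i>1$ implies $t\ge i$ and $h_{t-i}\ge h_t/\rho^i$. Hence $A_t\ge W(h_t/32)$ at every long step. If $h_t\ge32QS$, then (5) gives $A_t\ge B$, so $e_t\le0$. Every step therefore obeys $e_t\le32QS/\kappa$.

It follows that (3) holds for $n=\lfloor\kappa/(1024QS)\rfloor$. If $n=0$ there is nothing to prove. Otherwise apply Theorem 2 with $U=\rho^n$. The dimension bound follows from $n\le\kappa$ and $\rho\le S\le\kappa$.

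**Part (b).** The class $\mathcal F_\varepsilon$ grows with $\varepsilon$, and (2) gives $S\ge\kappa$ once $\log(L/\varepsilon)\ge\log^2\kappa$. We may therefore assume $\log(L/\varepsilon)\le\log^2\kappa$.

Set $\bar h=(c_\star/8)\min(S,\kappa)$. By (2), $\bar h\ge2$ for large $\kappa$. Let $m\ge0$ be the least integer with $\bar h/\rho^m\le\rho$, so that $\bar h/\rho^m>1$. Use the cycle
$$\max(2,\bar h/\rho^m),\quad \bar h/\rho^{m-1},\quad\dots,\quad\bar h,$$
followed by $T=\lceil2\kappa_+\log(12P)\rceil$ unit steps. This schedule is $\rho$-ramped. Since $m\le\log_2\kappa$, its period is $O(\log^2\kappa)$.

We have $\bar h\le L\Lambda\le3\bar h+T\le c_\star\kappa$. Also,
$$P\le2\bar h\cdot\bar h^m\rho^{-m(m+1)/2}\le c_\star\,\bar h\,(L/\varepsilon)^2 .$$
The last inequality follows from (1) when $m\ge1$, and from $L/\varepsilon\ge\kappa$ when $m=0$. Thus (4) holds, and $\lceil(2\kappa/\bar h)\log(\kappa L/(\varepsilon\delta))\rceil$ cycles suffice. ∎

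### B. Proof of Theorem 2

We write $\theta=(a,y,z)$, where the vector $a$ spans the upper subspace and the scalars $y,z$ span the lower one. The coordinate $z$ will never decrease, and $y$ will set its speed. Each long step then takes $z$ to a new region, where it excites a coordinate of $a$ that is still exactly zero. No choice of earlier rates can cancel this excitation. Once amplified, it pushes $y$ up, which keeps $z$ increasing.

**The function.** Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. The vector $a$ has one coordinate $a_{\ell,i}$ for each integer power of two $\ell\in[1/(4\kappa),\,17U^n]$ and each integer $i\in[2,5\kappa]$. This gives the stated dimension. With $R=(\|a\|^2+y^2+1)^{1/2}$, define
$$\Phi(a,y)=\frac{y\|a\|^2}{R},\qquad\Psi(a,z)=\sum_{\ell,i}\ell^2\sin\!\Big(\frac{a_{\ell,i}}\ell\Big)\,\chi\!\Big(\frac z\ell-i\Big),$$
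$$f(a,y,z)=\frac{3\kappa}8\|a\|^2+\frac{3y^2-2yz+3z^2}2+\gamma\,(\Psi-\Phi). \tag{6}$$
We choose $\gamma$ below. The starting point is $\theta_0=(0,16,1)$, so $\|\theta_0\|<17$.

The cubic $y\|a\|^2$ and its first two derivatives have norms at most $R^3$, $3R^2$ and $6R$. The first two derivatives of $1/R$ have norms at most $R^{-2}$ and $2R^{-3}$. Hence $\|\nabla^2\Phi\|\le14$.

Each summand of $\Psi$ has Hessian bounded by an absolute constant. It vanishes with all its derivatives unless $|z/\ell-i|<1$. For a given $z$, this requires $z/(6\kappa)<\ell<z$ and leaves at most two values of $i$ for each $\ell$. So there is an absolute constant $C_0\ge1$ with
$$\|\nabla^2(\Psi-\Phi)\|\le C_0\log\kappa. \tag{7}$$
Set $\gamma=\varepsilon/(C_0\log\kappa)\le1$. Then $B=4\kappa^2/\gamma^2\ge4\kappa^2$.

The quadratic part of (6) has eigenvalues $3\kappa/4$, $2$ and $4$, and the remainder has Hessian norm at most $\varepsilon\le1$. Thus $f$ obeys Definition 1 with local condition numbers $2$ and $5$, so $f\in\mathcal F_\varepsilon$. Both $\nabla\Phi$ and $\nabla\Psi$ vanish at the origin, so $\theta_\star=0$. Smoothness and convexity give $\|\theta_{t+1}\|\le\max(1,h_t)\|\theta_t\|$, hence $\|\theta_t\|\le17U^n$ for $t\le n$.

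It suffices to prove that $z_t\ge1$ for all $t\le n$.

**One-step estimates.** Call time $t$ *regular* if $1\le z_t\le y_t/8$. At a regular time, define $q_t=\gamma\|a_t\|/y_t$.

Since $\partial_z\Psi(a,0)=0$, (7) gives $|\gamma\,\partial_z\Psi|\le|z|$. At a regular time, $-\partial_zf$ therefore lies in $[y_t-4z_t,\ y_t-2z_t]$, and so
$$\eta_ty_t/2\le z_{t+1}-z_t\le\eta_ty_t. \tag{8}$$

Next, $\partial_y\Phi=\|a\|^2(\|a\|^2+1)/R^3$ lies in $[0,\|a\|]$. It is at least $\|a\|/4$ when $\|a\|\ge y\ge1$, which holds if $q_t\ge1$. So at every regular time, $(q_t-1)y_t/4\le\gamma\,\partial_y\Phi\le q_ty_t$. Since $-\partial_yf=-3y+z+\gamma\,\partial_y\Phi$, we obtain
$$y_t\big(1+\eta_t(q_t/4-4)\big)\le y_{t+1}\le y_t(1+\eta_tq_t). \tag{9}$$

Finally, $\nabla_a\Phi=\omega a$, where $\omega=(y/R)(2-\|a\|^2/R^2)$ obeys $|\omega|\le2$. Each coordinate $\xi_t=(a_t)_{\ell,i}$ thus follows the recursion
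$$\xi_{t+1}=\Big(1-\tfrac34h_t+\eta_t\gamma\omega_t\Big)\xi_t-\eta_t\gamma\ell\cos(\xi_t/\ell)\,\chi(z_t/\ell-i). \tag{10}$$

**Amplification.** Put $\alpha_t=128A_t/B$.

**Lemma 1.** *Assume (3). If $t<n$ and the times $0,\dots,t$ are regular, then $\alpha_t\le1$ or $q_t\ge\min(\alpha_t,\kappa/4)$.*

*Proof.* If $\alpha_s\le1$, then $e_s\ge\eta_s/2$, so (3) gives $\eta_s\le1/16$. Together with (9), this shows that for $s<t$,
$$\alpha_s\le1\ \text{ and }\ q_s<1\quad\Longrightarrow\quad y_{s+1}\le2y_s. \tag{11}$$

Let $\tau\in[0,t]$ be the smallest index such that the steps $\tau,\dots,t-1$ are all long. Then $A_\tau=1$, so $\alpha_\tau\le1$ and $h_\tau\le\kappa/16$. If $\tau<t$, then also $\alpha_{\tau+1}=4h_\tau/B\le1$. We may therefore assume $t\ge\tau+2$.

Let $\sigma$ be the first time in $[\tau,t]$ with $q_\sigma\ge1$, and set $\sigma=t$ if there is none. We first show that $q_\sigma\ge\alpha_\sigma$. This is clear if $\sigma\le\tau+1$, so suppose $\sigma\ge\tau+2$.

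Let $d=z_{\tau+1}-z_\tau$. By (8), $d\ge\eta_\tau y_\tau/2\ge128z_\tau/\kappa$, and hence $d\le z_{\tau+1}\le\kappa d$. Let $\ell$ be the power of two in $(d/4,d/2]$, and let $i$ be an integer nearest to $z_{\tau+1}/\ell$. Then $1/(4\kappa)\le\ell\le17U^n$ and $2\le i\le5\kappa$. So $(\ell,i)$ indexes a coordinate $\xi$ of $a$.

For $s\le\tau$, (8) gives $z_s\le z_\tau$, and therefore $z_s/\ell-i\le\frac12-d/\ell\le-\frac32$. The last term of (10) vanishes at all these times, so $\xi_{\tau+1}=0$. At time $\tau+1$ the cutoff equals one, so $|\xi_{\tau+2}|=\eta_{\tau+1}\gamma\ell$. Applying (11) twice, we find
$$\gamma|\xi_{\tau+2}|\ \ge\ \frac{\gamma^2\eta_\tau\eta_{\tau+1}y_\tau}8\ =\ \frac{128\gamma^2}{\kappa^2}A_{\tau+2}\,y_\tau\ =\ 4\alpha_{\tau+2}\,y_\tau\ \ge\ \alpha_{\tau+2}\,y_{\tau+2}.$$
This establishes the case $s=\tau+2$ of the claim
$$\gamma|\xi_s|\ge\alpha_sy_s\quad\text{and}\quad|\xi_s|\ge32\gamma\ell/\kappa\qquad(\tau+2\le s\le\sigma).$$
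Suppose the claim holds at some $s<\sigma$. Then $\alpha_s\le q_s<1$, so $y_{s+1}\le2y_s$ by (11). Moreover, (10) gives
$$|\xi_{s+1}|\ge h_s\Big(\frac34-\frac1{32}-\frac2\kappa-\frac1{32}\Big)|\xi_s|\ge\frac{h_s}2|\xi_s|.$$
Since $\alpha_{s+1}=\alpha_sh_s/32$, the claim holds at $s+1$. By induction, $q_\sigma\ge\alpha_\sigma$.

It remains to pass from $\sigma$ to $t$ when $\sigma<t$. Suppose that $\sigma\le s<t$ and $q_s\ge1$. Then $\|a_s\|\ge y_s\ge z_s$, so $\|\theta_s\|\le3\|a_s\|$. By (7), the gradient of $\gamma(\Psi-\Phi)$ at $\theta_s$ has norm at most $\|\theta_s\|$. Hence
$$\|a_{s+1}\|\ge\big(\tfrac34h_s-1-3h_s/\kappa\big)\|a_s\|\ge\tfrac12h_s\|a_s\|.$$
Combining this with (9) yields
$$q_{s+1}\ge\frac{h_sq_s/2}{1+\eta_sq_s}\ge\min\Big(\frac{h_sq_s}4,\ \frac\kappa4\Big).$$
Both $q_s\ge1$ and $q_s\ge\min(\alpha_s,\kappa/4)$ therefore propagate from $s=\sigma$ to $s=t$. ∎

**Establishing regularity.** Let $D_0=0$ and $D_{t+1}=\max(0,D_t+e_t)$. Each $D_t$ is zero or a sum of consecutive effective rates, so (3) gives $D_t\le1/32$ for $t\le n$. Set $w_t=\frac1{16}+2D_t$. Then
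$$\tfrac1{16}\le w_t\le\tfrac18,\qquad w_{t+1}-w_t\ge2e_t.$$
We prove by induction that $1\le z_t\le w_ty_t$, which implies that $t$ is regular. This holds at $t=0$. Assume it holds up to time $t<n$. We first check that
$$w_{t+1}-w_t+\eta_tq_t/64\ \ge\ \tfrac32\eta_t. \tag{12}$$
By Lemma 1, there are three cases.

- Step $t$ is short. Then $2e_t=2\eta_t$, which gives (12).
- Step $t$ is long, and $\alpha_t\le1$ or $q_t\ge\alpha_t$. Then $2e_t=2\eta_t-\eta_t\alpha_t/64$, which again gives (12).
- Step $t$ is long and $q_t\ge\kappa/4$. Then $q_t-96\ge\kappa/8$ and $\eta_t\ge32/\kappa$. Hence $\eta_t(q_t/64-\frac32)\ge\frac1{16}\ge w_t-w_{t+1}$.

Now (9), (12) and (8) give
$$w_{t+1}y_{t+1}\ \ge\ y_t\Big(w_{t+1}+\frac{\eta_tq_t}{64}-\frac{\eta_t}2\Big)\ \ge\ y_t(w_t+\eta_t)\ \ge\ z_t+\eta_ty_t\ \ge\ z_{t+1}.$$
Also, $z_{t+1}\ge z_t\ge1$ by (8). This completes the induction. Every convex combination of the iterates has $z\ge1$, so its norm exceeds $\|\theta_0\|/17$. ∎

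### C. Proof of Theorem 3

As in [1], we follow the two blocks through one cycle. To reach the sharp budget, we track gradients and displacements together.

Write $\theta_t=(a_t,b_t)$ and $\nabla f(\theta_t)=(u_t,v_t)$ along $\mathcal V\oplus\mathcal V^\perp$. Set
$$\beta=\kappa_+\varepsilon/\kappa\le\kappa_+/\kappa,\qquad M_t=\max\big(\|v_t\|,\ \|u_t\|/(8\beta)\big).$$
Let $M=M_0$ and $N=k+T$. We will show that $M_N\le(1-\Lambda/2)M$.

Let $H$ be the average of the Hessian along the segment from $\theta_0$ to $\theta_t$. It obeys the bounds of Definition 1. Eliminating $a_t-a_0$ from $\nabla f(\theta_t)-\nabla f(\theta_0)=H(\theta_t-\theta_0)$ gives
$$v_t-v_0=G_t(b_t-b_0)+E_t(u_t-u_0). \tag{13}$$
Here $E_t=H_{-+}H_{++}^{-1}$ has norm at most $\beta$. The Schur complement $G_t=H_{--}-E_tH_{+-}$ obeys $I\preceq G_t\preceq\kappa_-I$, because $H\succeq I$.

**Controlling the cycle.** We prove by induction that $\|b_s-b_0\|\le2\Lambda M$ for $s\le N$. Suppose this holds for all $s\le t$, where $t<N$. For these $s$, (13) gives
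$$\|v_s-v_0\|\le(2\kappa_-c_\star+8\beta^2)M+\beta\|u_s\|. \tag{14}$$
In particular, $\|v_s\|\le2M+\beta\|u_s\|$.

Let $H'$ be the average Hessian along step $s$. Then $u_{s+1}=(I-\eta_sH'_{++})u_s-\eta_sH'_{+-}v_s$, and $\eta_s\|H'_{+-}\|\le h_s\beta/\kappa_+$. Since $h_s\le\kappa$ and $\kappa$ is large, we have $h_s\beta^2\le\frac12$. Therefore
$$\|u_{s+1}\|\le\begin{cases}h_s\big(\|u_s\|+2\beta M\big)&\text{if }s<k,\\[2pt] \big(1-\frac1{2\kappa_+}\big)\|u_s\|+2\beta M/\kappa_+&\text{if }s\ge k.\end{cases}$$
In the first case $h_s\ge2$, so $\|u_{s+1}\|+4\beta M\le h_s(\|u_s\|+4\beta M)$. For all indices up to $t+1$, we obtain
$$\|u_s\|\le12\beta M\prod_{r<s}h_r\quad(s\le k),\qquad\|u_{k+j}\|\le12\beta MP\Big(1-\frac1{2\kappa_+}\Big)^j+4\beta M. \tag{15}$$
The partial products at least double at each step. Summing the two geometric series and using (4) gives
$$\beta\sum_{s\le t}\eta_s\|u_s\|\le\beta^2M\Big(\frac{48\kappa_+P}\kappa+4\Lambda\Big)\le(48\kappa_+^3c_\star+4\beta^2)\Lambda M.$$
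Together with (14) and the choice of $c_\star$, this yields
$$\sum_{s\le t}\eta_s\|v_s-v_0\|\le\big(2\kappa_-c_\star+48\kappa_+^3c_\star+12\beta^2\big)\Lambda M\le\frac{\Lambda M}{4\kappa_-}. \tag{16}$$
Since $b_{t+1}-b_0=-\sum_{s\le t}\eta_sv_s$, we conclude that $\|b_{t+1}-b_0\|\le2\Lambda M$. This completes the induction.

**Contraction.** By (15) and the choice of $T$,
$$\|u_N\|\le5\beta M\le8\beta(1-\Lambda/2)M.$$
By (16), $b_N-b_0$ is within $\Lambda M/(4\kappa_-)$ of $-\Lambda v_0$. So (13) gives
$$\|v_N\|\le\|(I-\Lambda G_N)v_0\|+\frac{\Lambda M}4+13\beta^2M\le\Big(1-\frac\Lambda2\Big)M.$$
Here we used $\|I-\Lambda G_N\|\le1-\Lambda$ and $13\beta^2\le1/(4\kappa)\le\Lambda/4$.

The same argument applies to every cycle, so $M_{jN}\le(1-\Lambda/2)^jM_0$. Finally, $8\beta\le1$ for large $\kappa$, and hence
$$\|\theta_t-\theta_\star\|\le\|\nabla f(\theta_t)\|\le2M_t,\qquad M_0\le\frac{\kappa}{8\beta}\|\theta_0-\theta_\star\|.$$
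Since $\kappa/(4\beta)\le\kappa L/\varepsilon$, the stated accuracy follows. ∎

### D. Proof of Corollary 1

We apply Theorem 2 with $U=\kappa$, so it suffices to check (3). Write $x_t=h_t/32$ and $X=\kappa/(32\kappa_-)$, so that $x_t\le X$. For large $\kappa$, we have $X\ge\sqrt\kappa$ and $B\le\kappa^5$.

Within one burst, consider the steps with $x_t>4$ and $e_t>0$. The last of them has $A_t<B$, so the product of $x_t$ over the others is less than $B$. Since $x\le X\log x/\log X$ on $[4,X]$, the sum of $x_t$ over all these steps is at most $X(1+\log B/\log X)\le11X$. Thus every finite set $J$ of steps within a burst obeys
$$\sum_{t\in J}e_t\le\frac{128|J|}\kappa+\frac{11}{\kappa_-}. \tag{17}$$

**Part (a).** Short steps have $e_t<32/\kappa$. By (17), every sum in (3) is at most $128n/\kappa+0.011$. This is less than $1/32$ for $n=\lfloor\kappa/8192\rfloor$.

**Part (b).** Let $Q'=4Q\log_2B=O(\log^3\kappa)$. We claim that every final segment $J$ of a burst obeys
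$$\sum_{t\in J}e_t\le32Q'S\,|J|/\kappa. \tag{18}$$
Let $x=\max_{t\in J}x_t$. The claim is clear if $x\le Q'S$, so suppose otherwise. Let $\Pi$ be the product of $x_t$ over $J$ with one maximizing step omitted.

By gradual decay, the $i$th step after the maximizer has $x_t\ge x/\rho^i$, and lies in $J$, as long as $x/\rho^i\ge1$. So (5) gives $\Pi\ge W(x)\ge4B\log_2B$. This implies $1+\log_2\Pi\le\Pi/B$.

At most $1+\log_2\Pi$ steps of $J$ have $x_t>2$. At the last step of $J$ we have $x_tA_t\ge x\Pi$. Therefore
$$\frac\kappa{32}\sum_{t\in J}e_t\le\sum_{t\in J}x_t-\frac{x\Pi}B\le2|J|+x\Big(1+\log_2\Pi-\frac\Pi B\Big)\le2|J|,$$
which proves (18).

Any interval of steps splits into short steps, final segments of bursts, and at most one further piece of a burst. By (17) and (18), every sum in (3) is at most $32Q'Sn/\kappa+0.011$. This is less than $1/32$ for $n=\lfloor\kappa/(2048Q'S)\rfloor$. ∎

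## IV. Conclusions

Under a bimodal Hessian, cross-smoothness limits how much instability a run of large steps can use. As a result, the logarithmic guarantee of [1] does not extend to gradual warm-up, gradual decay or a single cycle, even for nearly quadratic functions. For growth factor $\rho$, the largest possible speed-up is $\min(S,\kappa)$ up to logarithms.

These are worst-case statements, and they do not conflict with the experiments in [2]. They show that bimodality and small cross-smoothness alone cannot guarantee large gains from such schedules.

Our lower bounds concern a fixed accuracy and nonnegative rates, and they use dimension polynomial in $\kappa$. It remains open whether a factor $\log\delta^{-1}$ can be added, and whether momentum methods face a similar budget.

## References

[1] S. Oymak, "Provable super-convergence with a large cyclical learning rate," *IEEE Signal Process. Lett.*, 2021. arXiv:2102.10734.

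[2] L. N. Smith and N. Topin, "Super-convergence: Very fast training of neural networks using large learning rates," arXiv:1708.07120.

[3] I. Loshchilov and F. Hutter, "SGDR: Stochastic gradient descent with warm restarts," arXiv:1608.03983.

[4] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, and F. Pedregosa, "Super-acceleration with cyclical step-sizes," *AISTATS*, 2022. arXiv:2106.09687.

[5] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, "Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales," *COLT*, 2022. arXiv:2111.03137.

[6] N. Agarwal, S. Goel, and C. Zhang, "Acceleration via fractal learning rate schedules," *ICML*, 2021. arXiv:2103.01338.

[7] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *J. ACM*, vol. 72, 2025.

[8] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418.

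[9] K. Liu and Y. Ye, "Silver rate is (almost) optimal for gradient descent: The strongly convex case," arXiv:2609.26873.

[10] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] R. Battiti, "Accelerated backpropagation learning: Two optimization methods," *Complex Systems*, vol. 3, pp. 331–342, 1989.

[13] F. Clément and S. Steinerberger, "Gradient descent with exponentially increasing stepsizes and restarts," arXiv:2607.06314.

[14] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, vol. 32, pp. 243–255, 1953.
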